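# POLICY-BLIND EXACT SCORING AND CLASSIFICATION IN ADAPTIVE TESTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Anytime-valid tests bound error probabilities under every adaptive item policy, but an examinee's actual chance of passing still depends on the policy. We remove this dependence exactly, using randomized variable-length rules that neither choose the items nor know how they are chosen. We assume a bounded ability range and an unlimited supply of known, uniformly regular binary items, such as 2PL or 3PL items with bounded parameters. No item need be repeated. For scalar ability, three results hold under every predictable policy. Any other adaptive test on a regular bank can be reproduced exactly at constant-factor cost. A score can be given a prescribed, nearly normal error law at an information cost that is asymptotically as close as desired to the lower bound. Wald's logistic pass curve can be made exact at every ability, with asymptotically minimal information near the cutoff. For vector ability, exact reproduction and exact scoring hold under every policy that keeps exploring all directions. The scoring rule has asymptotically near-optimal length when the information rate stabilizes.

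## 1 INTRODUCTION

In computerized adaptive testing, different examinees answer different items. The choice reflects earlier responses, exposure controls, content constraints, and the state of the bank. Ideally none of this would affect what an examinee of given ability can expect to receive. Lord (1980) called this requirement *equity*: conditional on ability, the reported score should have the same distribution whichever test is administered. He showed that fixed forms can be equated in this sense only if they are perfectly reliable or strictly parallel.

Classification testing meets the same issue through its pass curve. The sequential probability ratio test (Wald, 1945; Reckase, 1983) constrains this curve at two design abilities. Anonymous (2026) removes the need for those abilities, giving one-sided error bounds on both sides of a cutoff under any predictable item policy. These guarantees are inequalities, so the curve itself still changes with the policy. That paper's optimal length bound is also confined to an ideal experiment of identical cutoff-centered items.

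We ask whether the entire law of the report can be prescribed, at every ability, by a rule that sees only the administered items and their responses. We call such a rule *policy-blind*. It cannot compute its own sampling distribution and correct it, because that distribution depends on choices the policy would have made along other response paths. It also cannot request independent repetitions of one item, which exact simulation normally requires.

Our rules maintain a function of the unknown ability: the distribution that remains to be delivered. They update it as a martingale, simultaneously at all abilities, until it no longer depends on ability. Our contributions are:

- an exact simulator that reproduces any adaptive test on a regular bank, including the ideal experiment above, at constant-factor cost;
- an ability score with an exactly prescribed error law and asymptotically near-optimal cost; and
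- for scalar ability, a classifier with an exactly logistic pass curve that is asymptotically optimal throughout the transition region of that curve.

The closest precedents are Bernoulli factories (Keane & O'Brien, 1994; Nacu & Peres, 2005) and the exact reproduction theorem of Li & Liu (2026) for finitely many states. Both use independent draws from a fixed source. Inference under an unknown adaptive policy is available asymptotically (Deshpande et al., 2018), and exactly in certain conditionally Gaussian models (Konev, 2016). Our contribution is exactness for nonlinear binary responses under unknown, possibly adversarial selection, together with first-order efficiency. Appendix A gives the detailed comparison.

The exactness claims are finite-sample statements within the model. The efficiency claims are asymptotic, and we do not optimize constants. Scalar ability requires no condition on the policy. Vector ability requires exploration for exactness, and a stable information rate for efficiency.

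## 2 PROBLEM SETUP

Ability lies in a bounded box, rescaled to $\Theta=[-1,1]^d$. Item $j$ has a known loading $a_j\in\mathbb R^d$ with $\|a_j\|_1\le1$, a known link $F_j$, and success probability $p_j(\theta)=F_j(a_j^\top\theta)$. For $d=1$ we take $a_j=1$ and absorb discrimination into $F_j$. For $w>0$, put
$$\mathbb D_w=\{x\in\mathbb C:\operatorname{dist}(x,[-2,2])<w\},\qquad \Omega_w=\mathbb D_w^d .$$

We assume throughout that the bank is *regular*. This means that, for some $K\ge1$, every $F_j$ is analytic and bounded by $K$ on $\mathbb D_{1/K}$, and is real on $[-2,2]$ with
$$\min(F_j,\,1-F_j,\,F_j')\ge 1/K\quad\text{on }[-2,2].$$
Rasch, 2PL, 3PL, and normal-ogive banks are regular when their parameters range over compact nondegenerate sets. So are their compensatory multidimensional versions.

A *policy* selects an $\mathcal F_{t-1}$-measurable item $j_t$, and $Y_t\mid\mathcal F_{t-1}\sim\mathrm{Bern}(p_{j_t}(\theta))$. We abbreviate $a_{j_t},F_{j_t},p_{j_t}$ to $a_t,F_t,p_t$. Each response comes with a fresh independent uniform randomizer. The filtration contains all past items, responses, and randomizers, together with any private information of the policy.

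Fix an integer $n_0\ge1$ and $\kappa\in(0,1]$. A policy is *exciting* if, for every $t$ and $\theta$,
$$\mathbb E_\theta\Big[\sum_{i=t+1}^{t+n_0}a_ia_i^\top\,\Big|\,\mathcal F_t\Big]\succeq\kappa n_0\,\mathrm{Id}.\tag{1}$$
**For $d=1$, every policy is exciting.**

A *blind rule* chooses a stopping time $\tau$ and a report using only the observed items, responses, and randomizers. It may know $K,n_0,\kappa$. It *realizes* a kernel $f(\cdot\mid\theta)$ if, for every $\theta\in\Theta$ and every exciting policy, it stops almost surely and its report has law $f(\cdot\mid\theta)$ given $\mathcal F_0$. Condition (1) persists after a finite stopping time. Hence blind rules can be called successively, and each call has its stated law and cost conditional on the past.

Write $\sigma(x)=(1+e^{-x})^{-1}$. Fisher information is denoted by
$$J_t(\theta)=\frac{F_t'(a_t^\top\theta)^2}{p_t(\theta)(1-p_t(\theta))},\qquad I_t(\theta)=J_t(\theta)a_ta_t^\top,\qquad \mathcal I_n=\sum_{t\le n}I_t(\theta).$$
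Constants $c,C>0$ depend only on $d,K,n_0,\kappa$ and the reporting matrix $\Lambda$ of Section 4. Subscripts indicate further dependence.

Some unboundedness of test length is unavoidable.

**Proposition 2.1 (Bounded length is insufficient).** *Let $d=1$, and suppose the bank contains two 2PL item types with different difficulties. Every pass curve realized by a blind rule of bounded length is constant.*

We first construct an exact rule with bounded mean length. Section 4 then removes its constant-factor information loss.

## 3 AN EXACT POLICY-BLIND SIMULATOR

Both constructions use the inverse secant slope
$$\eta_t(z,u)=\frac{a_t^\top(z-u)}{p_t(z)-p_t(u)},$$
extended analytically where $a_t^\top(z-u)=0$. It satisfies
$$\eta_t(z,u)\,(Y_t-p_t(z))=\eta_t(z,u)\,(Y_t-p_t(u))-a_t^\top(z-u).\tag{2}$$
The left side has conditional mean zero when $z$ is the true ability. When $u$ is near the true ability, the right side is a known linear function of $z$ plus nearly centered noise. Thus a fair update can cancel dependence on $z$, whichever item arrives.

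For $u$ we use the estimator
$$u_{n+1}\in\arg\min_{u\in\Theta}|\psi_n(u)|,\qquad \psi_n(u)=\sum_{t\le n}a_t(Y_t-p_t(u)),\qquad u_1=0.\tag{3}$$
Let $w_0$ be the small constant fixed in Appendix B.1. For functions, $\|\cdot\|$ denotes the supremum on $\Omega_{w_0}$.

> **Algorithm 1: Exact coin from an unknown policy**
>
> **Input:** A coordinate $i$. Initialize $h(z)=1/2+z_i/4$.
>
> For rounds $r=1,2,\dots$, with $\delta_r=2^{-r-2}$ and $n=\delta_r^{-3}$:
>
> 1. Compute $u$ from $n$ new responses by (3). Write $h(z)-h(u)=g(z)^\top(z-u)$ using coordinatewise divided differences. Set $h_0=h$ and $B_0=0$.
> 2. For further items $t=1,\dots,n$, put
> $$h_t(z)=h_{t-1}(z)+\tfrac1n\,g(z)^\top B_{t-1}a_t\,\eta_t(z,u)(Y_t-p_t(z)),$$
> $$B_t=B_{t-1}(\mathrm{Id}-a_ta_t^\top)+\mathrm{Id},\qquad E_t=h_t-(1-\tfrac tn)h-\tfrac tn h(u).$$
> If *either* possible value of $Y_t$ would give $\|E_t\|>\delta_r/2$, abandon the round and start the next one with $h\leftarrow h_{t-1}$.
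> 3. With probability $1-2\delta_r$, return a draw from $\mathrm{Bern}\big((h(u)-\delta_r)/(1-2\delta_r)\big)$. Otherwise set $h\leftarrow1/2+E_n/(2\delta_r)$.

**Proposition 3.1 (One exact coin).** *Algorithm 1 realizes $\mathrm{Bern}(1/2+\theta_i/4)$ with $\mathbb E_\theta\tau\le C$.*

Call a jointly measurable kernel $f(x\mid z)$ *$w$-regular* if it is a probability density in $x$ for each $z\in[-2,2]^d$, and is analytic in $z\in\Omega_w$ with positive real part for each $x$. The reference measure may be discrete, continuous, or mixed.

**Theorem 3.2 (Exact simulation).** *For $0<w\le1$, every $w$-regular kernel is realized by a blind rule with $\mathbb E_\theta\tau\le Cw^{-2}$.*

**Proof idea and interpretation.** Repeated calls to Algorithm 1 supply independent identical coins. From these we build an exact logistic-noise observation of a transformed ability. Logistic noise can be inverted by averaging in the imaginary direction, and regularity makes the inverse a probability kernel. Appendices B.2 and B.3 give the proofs.

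Every item in a regular bank is itself a $w$-regular kernel, with $w$ depending only on that bank's constant. Simulating requested responses one at a time gives the following.

**Corollary 3.3 (Exact replay).** *Let $\mathcal T$ be any adaptive test of $\theta$ on another regular bank. Under every exciting policy, one blind rule reproduces the law of the entire transcript of $\mathcal T$. Its expected length is at most that of $\mathcal T$ times a constant depending only on $d,n_0,\kappa$ and the two banks' regularity constants.*

For example, Theorem 4.2 of Anonymous (2026) gives directional error control and mean length $O(\delta^{-2}\log\log(1/\delta))$ at distance $\delta$ from the cutoff, for independent cutoff-centered 2PL items. By Corollary 3.3, this performance is available on $\Theta$ for every regular bank and every exciting policy, with one common pass curve. The cutoff may also be a hyperplane in a multidimensional ability space.

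## 4 AN INFORMATION-EFFICIENT EXACT SCORE

Fix a nonzero $m\times d$ matrix $\Lambda$, a precision $V\ge1$, and $s\in(0,1]$. We seek a score with law
$$X\overset{d}{=}\Lambda\theta+\frac{Z+sL}{\sqrt V},\tag{4}$$
where $Z$ and $L$ are independent vectors of i.i.d. standard normal and standard logistic coordinates. Such a score is unbiased, has covariance $\nu_s\mathrm{Id}/V$ with $\nu_s=1+\pi^2s^2/3$, and gives fixed-width confidence regions with exact coverage.

For positive definite $M$, put $\lambda(M)=\lambda_{\max}(\Lambda M^{-1}\Lambda^\top)$. Let $\hat I_t$ be $t^{-1}\sum_{i\le t}I_i(u_i)$, with eigenvalues below $c_0=\kappa/K^2$ raised to $c_0$. Define the predictable matrices
$$W_t=\frac{\Lambda\hat I_t^{-1}}{\lambda(\hat I_t)},\qquad Q_t=W_tI_t(u_t)W_t^\top,\qquad \Sigma_t=\frac{\mathrm{Id}}V-\frac1{V^2}\sum_{i\le t}Q_i .$$
Let $N$ be the largest $t\le2\|\Lambda\|^2V/c_0$ with $\Sigma_t\succeq0$. For $d=\Lambda=1$ we have $W_t=1$, so $N$ is the usual rule that stops when estimated information reaches $V$.

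Put $k=\sqrt V/s$, and let $\Phi_t$ be the density of $L/k$ plus an independent $\mathcal N(0,\Sigma_t)$ vector. The distribution still to be delivered at time $t$ is
$$H_t(x\mid z)=\Phi_t(x-\mu_t(z)),\qquad \mu_t(z)=\Lambda z+\frac1V\sum_{i\le t}\xi_i(z),$$
$$\xi_t(z)=W_ta_tJ_t(u_t)\,\eta_t(z,u_t)(Y_t-p_t(z)).$$
Thus $H_0$ is the target (4). Let $\bar H_t$ be the average of the two possible values of $H_t$ with weights $p_t(z)$ and $1-p_t(z)$. To correct the discrepancy between $\bar H_t$ and $H_{t-1}$, set
$$\chi_t(z)=c_1\Big(V^{-2/3}+\sum_{i=1}^d(z_i-u_{t,i})^2\Big)^{1/2},\qquad \beta=\frac{C_2}{s^2V},\qquad R_t=\bar H_t+\frac{H_{t-1}-\bar H_t}{\beta\chi_t}.$$
Appendix B.4 fixes $c_1,C_2$ and shows that $R_t$ is a probability kernel for $V\ge V_0(s)$. By construction,
$$H_{t-1}=(1-\beta\chi_t)\bar H_t+\beta\chi_tR_t.\tag{5}$$

> **Algorithm 2: Policy-blind exact score**
>
> **Input:** $\Lambda,V,s$. Every simulation below applies Theorem 3.2 to new items.
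>
> 1. If $V<V_0(s)$, simulate $H_0(\cdot\mid\theta)$ and return the result.
> 2. Collect the first $N$ responses.
> 3. For $t=1,\dots,N$: with probability $\beta$, simulate a coin of bias $\chi_t(\theta)$. If it lands heads, simulate $R_t(\cdot\mid\theta)$ and return the result.
> 4. If no head occurs, simulate $H_N(\cdot\mid\theta)$ and return the result.

Call a policy *stable at $\theta$* if there is a deterministic matrix $\bar I$ such that
$$\sum_n n\Pr_\theta(\|\mathcal I_n/n-\bar I\|>\varepsilon)<\infty\quad\text{for all }\varepsilon>0.$$
The rule does not know $\bar I$, or whether it exists.

**Theorem 4.1 (Exactness and efficiency).** *For every regular bank, every $\theta\in\Theta$, and every exciting policy, Algorithm 2 returns a score with exactly the law (4), and $\mathbb E_\theta\tau\le C_sV$. Moreover:*

*(a) If $d=\Lambda=1$, then under every predictable policy,*
$$\mathbb E_\theta\mathcal I_\tau\le V+C_sV^{2/3}.$$

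*(b) In any dimension, for fixed $s$ and a fixed exciting policy that is stable at $\theta$,*
$$\mathbb E_\theta\tau/V\longrightarrow\lambda(\bar I)\qquad(V\to\infty).$$

**Proof idea and interpretation.** Each response replaces a small Gaussian part of the promised noise by a binary martingale increment. Identity (5) corrects this replacement exactly, and the costly correction is rarely needed. Meanwhile, (2) cancels the slope of $\mu_t$ over the whole ability range. In cases (a) and (b), $H_N$ therefore depends only weakly on ability and is cheap to simulate.

Knowing the policy would save at most the factor $\nu_s$, which tends to one as $s\downarrow0$.

**Proposition 4.2 (Lower bound for a known policy).** *Suppose a rule has law (4) for all $\theta$ under one fixed policy. At every interior $\theta$ with $\mathbb E_\theta\tau<\infty$,*
$$\mathbb E_\theta\mathcal I_\tau\succeq(V/\nu_s)\,\Lambda^\top\Lambda.$$
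*If the policy is exciting and stable at an interior $\theta$, any family of such rules satisfies $\liminf_{V\to\infty}\mathbb E_\theta\tau/V\ge\lambda(\bar I)/\nu_s$.*

## 5 AN EXACT AND ASYMPTOTICALLY OPTIMAL PASS CURVE

We return to classification with $d=1$ and a cutoff $\theta_c\in(-1,1)$. For $A\ge1$, write
$$\vartheta=A(\theta-\theta_c),\qquad T(\vartheta)=\frac{\tanh(\vartheta/2)}{2\vartheta},\qquad T(0)=\frac14 .$$
For Brownian observations, Wald's symmetric test has pass probability $\sigma(\vartheta)$ and expected information $A^2T(\vartheta)$. For heterogeneous items these formulas are ordinarily approximations. The first can be made exact without a first-order change in the second.

**Theorem 5.1 (Wald's curve under every policy).** *For every regular scalar bank and $A\ge1$, there is a blind rule such that*
$$\Pr_\theta(\mathrm{pass})=\sigma(A(\theta-\theta_c))$$
*for every $\theta\in\Theta$ and every predictable policy. As $A\to\infty$,*
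$$\mathbb E_\theta\mathcal I_\tau=A^2\,(T(\vartheta)+o(1)),$$
*uniformly over policies and over bounded sets of $\vartheta$. With the same uniformity, every almost surely stopping rule with this pass curve under even one known policy has $\mathbb E_\theta\mathcal I_\tau\ge A^2(T(\vartheta)-o(1))$.*

Taking $A=\Delta^{-1}\log((1-\alpha)/\alpha)$ gives error exactly $\alpha$ at design points $\theta_c\pm\Delta$ in $\Theta$. It also specifies the pass probability at every ability between them. This rule always decides, so its guarantee differs from the gap-free guarantee in Section 3.

The report is also an exact response to a cutoff-centered 2PL item of discrimination $A$. That item has information $A^2/4=A^2T(0)$ at the cutoff. Hence, as $A$ grows, the ideal experiment of Anonymous (2026) can be manufactured near the cutoff with vanishing relative information loss. Appendices B.5 and B.6 prove the theorem.

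## 6 CONCLUSION

For scalar ability, a randomized variable-length test can meet Lord's equity requirement across all predictable item policies at once. Not knowing the policy costs asymptotically nothing for the logistic pass curve, and an arbitrarily small factor for a nearly normal score. For vector ability, exact equity holds across all exciting policies.

These results assume correct, known response functions, bounded ability, and an item supply that does not run out. Truncation after $n$ items changes the law of the report by at most $\Pr_\theta(\tau>n)$ in total variation. We do not claim efficiency for unstable multidimensional policies, fast computation, or gains at ordinary test lengths. Operational use would also have to justify giving different randomized reports to identical response records.

## A RELATED WORK

### A.1 Sequential and adaptive inference

Stein (1945) used a random sample size to make power independent of an unknown variance. Our nuisance is instead the whole selection policy. Chang & Ying (2009) prove asymptotic normality for particular adaptive item designs. Deshpande et al. (2018) use predictable weights to separate estimation error into a martingale and a small bias, and our weights $W_t$ follow that principle. The contraction in Lemma B.1(ii) is the classical persistent-excitation argument (Anderson & Johnson, 1982). Proposition 4.2 is a version of the information bound of Wolfowitz (1947) and is not new in substance.

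### A.2 Exact simulation

Bernoulli factories may use several coins (Paes Leme & Schneider, 2022), but each coin can be tossed again on request. Algorithm 1 needs no such access. Martingale descriptions of factories and of conditional rejection probabilities appear in Łatuszyński et al. (2011) and Koning & van Meer (2026).

Appendix B.3 combines known devices: Poisson thinning (Huber, 2015), two-coin rejection (Gonçalves et al., 2017), and inverse sampling for log odds (Mendo, 2024). Appendix B.4 uses Lindeberg's replacement method and then simulates its remainder. Appendix B.5 uses the diffusion interpretation of a 2PL item (Tuerlinckx & De Boeck, 2005).

## B PROOFS

**Roadmap.** Appendix B.1 collects estimates that hold uniformly over exciting policies. Appendices B.2–B.5 construct the coin, the simulator, the score, and the classifier. Appendix B.6 proves the negative results.

### B.1 Preliminary estimates

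By Cauchy's estimates, we can fix $w_0\le1/(6K)$ so that $\operatorname{Re}F_j'\ge1/(2K)$ on $\mathbb D_{3w_0}$. If $z\in\Omega_w$, then $a_t^\top z\in\mathbb D_w$. For $u\in\Theta$,
$$\frac1{\eta_t(z,u)}=\int_0^1F_t'\big(a_t^\top(u+y(z-u))\big)\,dy.$$
Hence $\eta_t(\cdot,u)$ is analytic and bounded by $2K$ on $\Omega_{3w_0}$, and its gradient is bounded by $C$ on $\Omega_{2w_0}$.

**Lemma B.1.** *Under every exciting policy, for every $q\ge2$:*

*(i) $\mathbb E|u_t-\theta|^q\le C_qt^{-q/2}$.*

*(ii) The matrices of Algorithm 1 satisfy $\mathbb E\|B_t\|^q\le C_q$.*

*(iii) If $g_t$ are predictable analytic functions on $\Omega_{2w_0}$, bounded there by predictable $G_t$, then*
$$\mathbb E\max_{t\le n}\Big\|\sum_{i\le t}g_i\,(Y_i-p_i(\theta))\Big\|^2\le C\sum_{t\le n}\mathbb EG_t^2.$$

*Proof.* (i) Put $S_n=\sum_{t\le n}a_ta_t^\top$. Apply Azuma's inequality entrywise to blocks of length $n_0$, centered at their conditional means. By (1),
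$$\Pr\big(\lambda_{\min}(S_n)<\kappa n/4\big)\le Ce^{-cn}.\tag{6}$$
Since $F_t'\ge1/K$,
$$(u-\theta)^\top(\psi_n(\theta)-\psi_n(u))\ge K^{-1}\lambda_{\min}(S_n)|u-\theta|^2.$$
Also $|\psi_n(u_{n+1})|\le|\psi_n(\theta)|$. Outside the event in (6), therefore, $|u_{n+1}-\theta|\le C|\psi_n(\theta)|/n$. The claim follows because $\psi_n(\theta)$ is a martingale with bounded increments and $\Theta$ is bounded.

(ii) Let $v_t=(\mathrm{Id}-a_ta_t^\top)v_{t-1}$ and $D=\sum_{t\le n_0}(a_t^\top v_{t-1})^2$. Since $|a_t|\le1$, the norms $|v_t|$ are nonincreasing and $|v_{n_0}|^2\le|v_0|^2-D$. Within the block, $|v_t-v_0|^2\le n_0D$. Thus
$$\sum_{t\le n_0}(a_t^\top v_0)^2\le(2+2n_0^2)D.$$
By (1), $\mathbb E[|v_{n_0}|^2\mid\mathcal F_0]\le(1-c)|v_0|^2$. Iterating, a product of $\ell$ consecutive factors $\mathrm{Id}-a_ta_t^\top$ has norm at most one and second moment at most $Ce^{-c\ell}$. The matrix $B_t$ is a sum of such products of lengths $0,\dots,t-1$. Minkowski's inequality finishes the proof.

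(iii) For analytic $G$, the mean value inequality gives $\|G\|^2\le C\int_{\Omega_{2w_0}}|G|^2$. Apply Doob's inequality at each point under the integral. ∎

### B.2 The exact coin

*Proof of Proposition 3.1.* We claim that, at the start of round $r$, the function $h$ is analytic on $\Omega_{w_0}$, real at real points, and satisfies
$$2\delta_r\le h\le1-2\delta_r\ \text{ on }\Theta,\qquad \|h\|\le2-2\delta_r.\tag{7}$$
This holds initially. Given (7), take
$$g_i(z)=\frac{h(z_1,\dots,z_i,u_{i+1},\dots,u_d)-h(z_1,\dots,z_{i-1},u_i,\dots,u_d)}{z_i-u_i}.$$
The unit disc about $u_i$ lies in $\mathbb D_{w_0}$, so the maximum principle gives $\|g_i\|\le4$.

Every accepted $h_t$ is within $\delta_r/2$ of a convex combination of $h$ and $h(u)$. It therefore satisfies (7) with $r+1$ in place of $r$. In step 3, the Bernoulli parameter lies in $[0,1]$ and the new function is within $1/4$ of $1/2$. This proves (7) by induction.

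**Length.** Condition on the start of round $r$, and define $E_t$ for all $t\le n$ by ignoring abandonment. Since $\sum_{i\le t}B_{i-1}a_ia_i^\top=t\,\mathrm{Id}-B_t$, identity (2) gives
$$E_t(z)=\frac1n\,g(z)^\top\Big[B_t(z-u)+\sum_{i\le t}B_{i-1}a_i\,\eta_i(z,u)(Y_i-p_i(u))\Big].$$
Write $Y_i-p_i(u)=(Y_i-p_i(\theta))+O(|u-\theta|)$, and use $\max_t\|B_t\|^2\le\sum_t\|B_t\|^2$. The three parts of Lemma B.1 yield
$$\mathbb E\max_{t\le n}\|E_t\|^2\le C/n.$$
The two possible values of $E_t$ differ by at most $C\|B_{t-1}\|/n$, whose maximum over $t$ also has second moment at most $C/n$. By Markov's inequality, the round is abandoned with probability at most $C/(n\delta_r^2)=C\delta_r$. Including step 3, it fails to return with probability at most $C\delta_r$. Hence
$$\mathbb E\tau\le\sum_r2\delta_r^{-3}\prod_{i<r}(C\delta_i)\le C.$$

**Exactness.** Evaluate the current function at the true $\theta$, and replace it by the report after stopping. Updates in step 2 have conditional mean zero, and abandonment is predictable. Step 3 preserves the mean because
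$$(h(u)-\delta_r)+2\delta_r\Big(\frac12+\frac{E_n}{2\delta_r}\Big)=h_n.$$
We obtain a $[0,1]$-valued martingale that starts at $1/2+\theta_i/4$ and eventually equals the report. Bounded convergence proves the claim. ∎

### B.3 Regular kernels

Put $\mathsf T(\phi)=(2\tanh(\phi_i/2))_{i\le d}$ and define $\phi$ by $\theta=\mathsf T(\phi)$. Proposition 3.1 supplies independent coins of bias $\sigma(\phi_i)\in[1/4,3/4]$ at bounded expected cost.

**Lemma B.2.** *For every integer $r\ge1$, a blind rule realizes the law of $\phi+L/r$ with $\mathbb E\tau\le Cr^2$.*

*Proof.* Treat the coordinates successively, dropping the index. Given a coin with log odds $x$, separate its tosses by independent unit exponential times. Successes and failures form independent Poisson processes. If $T_1$ and $T_0$ are the times of the $n$th success and the $n$th failure, then
$$\log(T_0/T_1)=x+\log(G'/G),\tag{8}$$
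where $G,G'$ are independent $\mathrm{Gamma}(n,1)$ variables. The expected number of tosses is at most $n(2+2\cosh x)$.

First apply (8) to the original coin with $n=2r^2$, and call the result $b$. By symmetry,
$$\mathbb E\cosh(r(b-\phi))=\prod_{i=0}^{r-1}\frac{n+i}{n-r+i}\le(1+1/r)^r\le e.$$
Next, toss the original coin and a known $\sigma(-b)$ coin until they agree. Their common value has log odds $\phi-b$ and requires at most four attempts on average.

Use this shifted coin to run a simple random walk from zero until it reaches $\pm r$. By the gambler's-ruin formulas, this takes at most $r^2$ steps on average, and the exit side has log odds $r(\phi-b)$.

Finally apply (8) to the exit-side coin with $n=1$, divide by $r$, and add $b$. The logarithm of a ratio of independent unit exponentials is standard logistic, so the result has the required law. Combining the conditional cost bounds gives $Cr^2$. ∎

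*Proof of Theorem 3.2.* The map $\mathsf T$ sends the tube $\max_i|\operatorname{Im}\zeta_i|<w/2$ into $\Omega_w$. Write $f_x(\zeta)=f(x\mid\mathsf T(\zeta))$. The imaginary part of $\log f_x$ is bounded by $\pi/2$. The gradient estimate for harmonic functions therefore gives
$$|\partial_i\log f_x|\le4\pi/w\quad\text{on the tube of half-width }w/4.\tag{9}$$
This bound locally dominates $|f_x(\zeta)|$ by a constant times $f_x(0)$. Thus $\int f_x(\zeta)\,dx$ is analytic on that tube, and equals one by continuation from real $\zeta$.

Take $r=\lceil16/w\rceil$. For real $y$, let $\tilde f_x(y)$ be the average of $f_x(y+\mathrm iv)$ over $v\in[-\pi/r,\pi/r]^d$. It is real by reflection, positive by regularity, and has total mass one in $x$. We claim that
$$\mathbb E\tilde f_x(\phi+L/r)=f_x(\phi).\tag{10}$$

By Fubini's theorem it suffices to treat one coordinate. If $G$ is a primitive of $f_x$, then
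$$\tilde f_x(y)=\frac r{2\pi\mathrm i}\big[G(y+\mathrm i\pi/r)-G(y-\mathrm i\pi/r)\big].$$
Integrating against the density $r/(4\cosh^2(r(y-\phi)/2))$ gives
$$\frac r{2\pi\mathrm i}\oint\frac{r\,G(\zeta)}{4\sinh^2(r(\zeta-\phi)/2)}\,d\zeta,$$
taken counterclockwise around $|\operatorname{Im}\zeta|\le\pi/r$. All integrals converge absolutely and the distant vertical sides vanish, by (9) and $r>4\pi/w$. The only pole is at $\phi$, with residue $G'(\phi)/r$. This proves (10).

The rule draws $y$ by Lemma B.2 and reports $x$ with density $\tilde f_x(y)$. ∎

### B.4 The exact score

*Proof of Theorem 4.1.* Put $\rho=k/V=1/(s\sqrt V)$ and $\epsilon=V^{-1/3}$. We take $V_0(s)$ large enough that $\rho\le\epsilon$, $\beta\le1$, and $\rho$ is sufficiently small for the estimates below.

**Smoothness.** The logistic density $\ell(y)=1/(4\cosh^2(y/2))$ satisfies $|\ell(y)|\le C\ell(\operatorname{Re}y)$ for $|\operatorname{Im}y|\le2$. Its logarithm is 1-Lipschitz on $\mathbb R$. Cauchy's estimates, products, and convolution give
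$$\|\nabla^q\Phi_t(y)\|\le Ck^q\Phi_t(\operatorname{Re}y)\qquad(q\le3,\ \|\operatorname{Im}y\|_\infty\le1/k),\tag{11}$$
and $\Phi_t(y')\le e^{k\|y-y'\|_1}\Phi_t(y)$ for real arguments. In particular,
$$|\Phi_t(y)-\Phi_t(\operatorname{Re}y)|\le\Phi_t(\operatorname{Re}y)/8\qquad\text{if }|\operatorname{Im}y|\le c/k.\tag{12}$$
Since $\mu_t$ is real at real points, $H_t$ is $w$-regular with
$$w=\min\big(w_0,\ c/(k\|\nabla\mu_t\|)\big).\tag{13}$$
This settles $V<V_0(s)$ at cost $C_s$. Henceforth $V\ge V_0(s)$.

**The correction kernels.** The matrices $W_t$ are bounded and $N\le CV$. Hence $\|\xi_t\|$ and $\|\nabla\mu_t\|$ are at most $C$ for $t\le N$.

If $|\operatorname{Im}z|\le\epsilon/2$, the expression under the root defining $\chi_t$ has real part at least $(\epsilon^2+|z-u_t|^2)/2$. Choose $c_1$ so that $|\chi_t|\le1/2$ on $\Omega_{c\epsilon}$. The principal root then makes $(\chi_t,1-\chi_t)$ a $c\epsilon$-regular kernel, with
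$$|\chi_t(z)|\ge c(\epsilon+|z-u_t|).\tag{14}$$

Under the possibly complex weights $p_t(z),1-p_t(z)$, the increment $\xi_t(z)$ has mean zero and second moment $\varrho_t(z)Q_t$, where
$$\varrho_t(z)=J_t(u_t)\,\eta_t(z,u_t)^2\,p_t(z)(1-p_t(z)).$$
We have $\varrho_t(u_t)=1$, so $|\varrho_t(z)-1|\le C|z-u_t|$.

Fix $z\in\Omega_{c/k}$, and put
$$y=x-\mu_{t-1}(z),\qquad \Psi=\Phi_t(\operatorname{Re}y),\qquad S=\frac{\operatorname{tr}(Q_t\nabla^2\Phi_t(y))}{2V^2}.$$
The density $\Phi_{t-1}$ is the convolution of $\Phi_t$ with $\mathcal N(0,Q_t/V^2)$. Taylor's theorem and (11) give
$$H_{t-1}=\Phi_t(y)+S+O(\rho^3\Psi),\qquad \bar H_t=\Phi_t(y)+\varrho_t(z)S+O(\rho^3\Psi),$$
with $|S|\le C\rho^2\Psi$. The first remainder uses $\mathbb E[|G|^3e^{\rho\|G\|_1}]\le C$ for $G\sim\mathcal N(0,Q_t)$. The second uses boundedness of $\xi_t$.

By (14), $|H_{t-1}-\bar H_t|\le C'\rho^2|\chi_t|\Psi$. By (12), $|\bar H_t-\Psi|\le\Psi/4$ for small $\rho$. Since $\beta=C_2\rho^2$, choosing $C_2=4C'$ yields $|R_t-\Psi|\le\Psi/2$. For real $z$, the kernel $R_t$ integrates to one. It is therefore $(c/k)$-regular, and every simulation in Algorithm 2 is legitimate.

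**Exactness.** Evaluate all kernels at the true $\theta$. Put $P_t=\prod_{i\le t}(1-\beta\chi_i)$ and
$$M_t=\sum_{i\le t}P_{i-1}\beta\chi_iR_i+P_tH_t.$$
Conditional on step 2, the report has density $M_N$. The quantities $\chi_t,R_t,P_t$ and the event $\{t\le N\}$ are predictable. Also $\mathbb E[H_t\mid\mathcal F_{t-1}]=\bar H_t$ on that event. By (5), $M_{t\wedge N}$ is a martingale for every $x$. Since $N$ is bounded, $\mathbb EM_N=H_0$, which proves (4).

**Cost.** Determining $N$ uses at most $N+1$ items. The coins in step 3 have total expected cost at most $C\beta V\epsilon^{-2}\le C_sV^{2/3}$. By Lemma B.1(i), the draw from a correction kernel contributes at most
$$Ck^2\beta\sum_{t\le CV}\mathbb E\chi_t(\theta)\le C_s\sum_{t\le CV}(\epsilon+t^{-1/2})\le C_sV^{2/3}.$$

For step 4, put $\Gamma=\Lambda-V^{-1}\sum_{t\le N}W_tI_t(u_t)$. Differentiating (2) gives
$$\nabla\mu_N(z)=\Gamma+\frac1V\sum_{t\le N}W_ta_tJ_t(u_t)\,\nabla_z\eta_t(z,u_t)^\top\,(Y_t-p_t(u_t)).$$
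Parts (i) and (iii) of Lemma B.1 imply $\mathbb E\|\nabla\mu_N\|^2\le C\,\mathbb E\|\Gamma\|^2+C/V$. With (13) and Theorem 3.2, we conclude that
$$\mathbb E(\tau-N)\le C_s\big(V^{2/3}+V\,\mathbb E\|\Gamma\|^2\big).\tag{15}$$
Since $\|\Gamma\|\le C$, this proves $\mathbb E\tau\le C_sV$.

**Part (a).** Here $W_t=1$ and $4/K^2\le Q_t=I_t(u_t)\le C$. The cap in the definition of $N$ is not reached, and
$$V-C\le\sum_{t\le N}I_t(u_t)\le V.$$
Thus $|\Gamma|\le C/V$. Moreover $\mathcal I_N\le V+C\sum_{t\le CV}|u_t-\theta|$, whose mean is at most $V+C\sqrt V$. Each later item carries bounded information, so (15) proves (a).

**Part (b).** By the Borel–Cantelli lemma, $u_t\to\theta$ and $\mathcal I_n/n\to\bar I$ almost surely. By (6) and $J_t\ge4/K^2$, we have $\bar I\succeq c_0\mathrm{Id}$. Therefore $\hat I_t\to\bar I$ and $W_t\to W=\Lambda\bar I^{-1}/\lambda(\bar I)$. It follows that
$$\frac1n\sum_{t\le n}Q_t\to W\bar IW^\top,$$
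whose largest eigenvalue is $1/\lambda(\bar I)$. Since $\lambda(\bar I)\le\|\Lambda\|^2/c_0$, the cap is eventually inactive. Hence, almost surely,
$$N/V\to\lambda(\bar I),\qquad \Gamma\to\Lambda-\lambda(\bar I)W\bar I=0.$$
Bounded convergence and (15) prove (b). ∎

### B.5 The exact classifier

*Proof of the construction in Theorem 5.1.* Brownian motion with drift $\vartheta$ exits a centered interval of half-width $|x|>0$ at the top with probability $\sigma(2\vartheta|x|)$. Its mean exit time is
$$t(x)=x\tanh(\vartheta x)/\vartheta,$$
interpreted as $x^2$ at $\vartheta=0$. Call a step law *balanced* if, given a nonzero magnitude, its sign has this distribution. For each fixed $\vartheta$, a walk with balanced steps can be embedded in Brownian motion by successive interval exits.

**A cheap balanced step.** Fix a small $v>0$, and put $r=v^{1/3}\le1/4$ and $\varepsilon=v^2$. Run Algorithm 2 with $\Lambda=1$ and $V=vA^2$. Then
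$$G=vA(X-\theta_c)\overset d=v\vartheta+\sqrt v\,(Z+sL).$$
Let $g_s(x\mid\vartheta)$ be the density of $G\mathbf 1\{|G|\le r\}$ with respect to Lebesgue measure on $[-r,r]$ plus a unit atom at zero. Its Gaussian counterpart $g_0$ is balanced. So is
$$g_*(x\mid\vartheta)=\frac{\sigma(2\vartheta x)}{r+1/2}.$$
We realize their balanced mixture through the identity
$$(1-\varepsilon)g_0+\varepsilon g_*=(1-\varepsilon)g_s+\varepsilon R,\qquad R=g_*+\frac{1-\varepsilon}{\varepsilon}(g_0-g_s).\tag{16}$$

On $|\operatorname{Im}\vartheta|\le1$ we have $\operatorname{Re}g_*\ge ce^{-|\operatorname{Re}\vartheta|}$. Gaussian decay gives $|\partial_\vartheta g_0|\le C_ve^{-|\operatorname{Re}\vartheta|}$ uniformly in $x$. This includes the atom, whose mass is one minus the integral of the continuous part. Since $g_s(x\mid\vartheta)=\mathbb Eg_0(x\mid\vartheta+sL/\sqrt v)$,
$$|g_s-g_0|\le C_v\,e^{-|\operatorname{Re}\vartheta|}\,\mathbb E\big[s|L|e^{s|L|/\sqrt v}\big].$$
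For sufficiently small $s=s(v)$, therefore, $\operatorname{Re}R>0$. Thus $R$ is $(1/A)$-regular as a kernel in $\theta$. By Theorems 3.2 and 4.1(a), one step with law (16) costs expected information at most
$$vA^2+Cv^2A^2+C_vA^{4/3}.\tag{17}$$

**The walk.** Start at $y=0$, and add independent steps with law (16) until $|y|>1/2-r$. Thereafter use steps of magnitude $x=1/2-|y|$, directed upward with probability $\sigma(2\vartheta x)$. By Theorem 3.2, each such finishing step costs at most $C(1+A^2x^2)$. Stop at $y=\pm1/2$, and pass at $+1/2$.

The first phase ends almost surely. Each finishing step ends the walk with probability at least $\sigma(-|\vartheta|)$. Every embedding interval lies in $[-1/2,1/2]$, so the walk ends at the Brownian exit from that interval. The pass probability is consequently $\sigma(\vartheta)$ for every $\theta\in\Theta$, and the mean embedded time is $t(1/2)=T(\vartheta)$.

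**Cost.** Fix $M$ and suppose $|\vartheta|\le M$. Under (16), $\mathbb Et(x)\ge v(1-o(1))$ uniformly as $v\downarrow0$, because $\sqrt v\ll r\ll1$. By Wald's identity, the mean number of first-phase steps is at most $T(\vartheta)/\mathbb Et(x)$.

The finishing phase starts within $r$ of the boundary, so its mean embedded time is at most $C_Mr$. It has at most $C_M$ steps on average, and $x^2\le C_Mt(x)$ for $|x|\le1/2$. Its total expected cost is thus at most $C_M(1+rA^2)$. Together with (17), this gives
$$\limsup_{A\to\infty}\ \sup_{\text{policies},\,|\vartheta|\le M}\big(A^{-2}\mathbb E\mathcal I_\tau-T(\vartheta)\big)\le e_M(v),$$
where $e_M(v)\to0$ as $v\downarrow0$. Letting $v$ decrease sufficiently slowly with $A$, diagonally over integers $M$, proves the upper bound. For the bounded initial range of $A$, apply Theorem 3.2 directly. ∎

### B.6 Lower bounds

We use the standard consequence of the chain rule and data processing for stopped experiments (cf. Kaufmann et al., 2016, Lemma 1). If $P_\theta$ is the law of the report under a fixed policy and $\mathbb E_\theta\tau<\infty$, then
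$$\mathrm{KL}(P_\theta,P_{\theta'})\le\mathbb E_\theta\sum_{t\le\tau}\mathrm{kl}(p_t(\theta),p_t(\theta'))\le\tfrac12\Delta^\top(\mathbb E_\theta\mathcal I_\tau)\Delta+C|\Delta|^3\,\mathbb E_\theta\tau.\tag{18}$$
Here $\Delta=\theta-\theta'$, $\mathrm{kl}$ is binary relative entropy, and the last inequality is Taylor's theorem.

*Proof of Proposition 4.2.* Apply the variational formula for relative entropy to $x\mapsto(V/\nu_s)(\Lambda\Delta)^\top x$. The noise in (4) has exponential moments near zero, so as $\Delta\to0$,
$$\mathrm{KL}(P_\theta,P_{\theta'})\ge\frac{V|\Lambda\Delta|^2}{2\nu_s}-o(|\Delta|^2).$$
Comparison with (18) proves the matrix inequality.

Stability gives $\mathbb E\|\mathcal I_\tau-\tau\bar I\|\le\varepsilon\,\mathbb E\tau+O(1)$ for each $\varepsilon>0$, with the last term independent of the rule. Choose $b$ with $b^\top\bar Ib=1$ and $|\Lambda b|^2=\lambda(\bar I)$. Evaluate the matrix inequality at $b$, let $V\to\infty$, and then let $\varepsilon\downarrow0$. ∎

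*Proof of the lower bound in Theorem 5.1.* In one dimension $\tau\le C\mathcal I_\tau$, so we may assume $\mathbb E\tau<\infty$. For $\vartheta\ne0$, take $\theta'=\theta_c-\vartheta/A$. The left side of (18) is
$$\mathrm{kl}(\sigma(\vartheta),\sigma(-\vartheta))=\vartheta\tanh(\vartheta/2).$$
Therefore $\mathbb E\mathcal I_\tau\ge A^2T(\vartheta)/(1+C|\vartheta|/A)$. At $\vartheta=0$, the left side is $\log\cosh(A\Delta/2)$, and letting $\Delta\to0$ gives $\mathbb E\mathcal I_\tau\ge A^2/4$. ∎

*Proof of Proposition 2.1.* Under the policy that always selects the 2PL type with discrimination $\alpha$ and difficulty $b$, a bounded-length rule has a pass curve that is a polynomial in $\sigma(\alpha(\theta-b))$. If this polynomial is nonconstant, the meromorphic continuation of the curve has poles, all on the line $\operatorname{Re}\theta=b$. The second item type places the poles of the same function on a different line, which is impossible. ∎
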